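# A Short Proof of Learnability with Tree-structured Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Tadepalli (1993) stated that the boolean functions obeying a given determination tree with $n$ leaves are PAC-learnable from membership queries and $\frac1\epsilon(\frac n2\ln 2+\ln\frac1\delta)$ random examples. This paper proves that guarantee by one short induction. The learner repeatedly collapses a small subtree into a leaf. Each collapse removes at least two leaves and has only two possible outcomes, so a fixed target gives rise to at most $2^{n/2}$ hypotheses. Some change of learner is unavoidable, because the original algorithm does not attain the stated sample size.

## 1 Introduction

A tree-structured bias tells the learner how a boolean circuit is wired, but not what its gates compute (Russell, 1988). The values on the internal wires stay hidden. The main result of (Tadepalli, 1993), Theorem 5 there, says that such circuits can be learned in polynomial time from membership queries and

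$$m\ \ge\ \frac1\epsilon\left(\frac n2\ln 2+\ln\frac1\delta\right) \tag{1}$$

random examples. Tadepalli's algorithm, Learn-Tree, descends from the root and searches for assignments that let it control and observe the hidden wires. One argument shows that its output fits the sample, and a second counts its possible outputs.

This paper starts at the leaves, where the learner already controls every wire. Take a small subtree and zero its inputs in each example. If no label changes, the subtree can be ignored. If some label changes, that example exposes the subtree's whole truth table. Either way, what remains is the same problem on a smaller tree, and one induction gives both the fit and the count.

We keep the function class, the oracles, the requirement that the output obey the tree, and the bound (1) with its constants. We replace the algorithm, since Theorem 5 is false as a claim about Learn-Tree itself. Sections 2 and 3 fix the terminology, and Section 4 gives the proof, which uses no outside result. Section 5, on which the proof does not depend, gives counterexamples for Learn-Tree. Related work follows in Section 6.

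## 2 Tree-structured Bias

A *determination tree* $T$ is a rooted tree whose $n\ge2$ leaves are distinct boolean input attributes, and whose internal nodes have between $2$ and $k$ children. As in (Tadepalli, 1993), $k$ is a constant and the learner is given $T$.

**Definition 1** *A function $F:\{0,1\}^n\to\{0,1\}$* obeys *$T$ if one can place at each internal node a* gate, *that is, an arbitrary boolean function of its children, so that the root computes $F$.*

Let $v$ be an internal node other than the root. Let $T_v$ be the subtree rooted at $v$, and let $T/v$ be $T$ with this subtree replaced by a single leaf. Write an input as $(u,y)$, where $u$ assigns the leaves of $T_v$ and $y$ assigns the rest. Let $z$ be the all-zero value of $u$. Cutting the circuit at $v$ shows that $F$ obeys $T$ if and only if

$$F(u,y)=H(f(u),y)\quad\text{for some $f$ obeying $T_v$ and $H$ obeying $T/v$.} \tag{2}$$

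We may assume $f(z)=0$. Otherwise, negate the output of the gate at $v$ and the matching input of its parent's gate.

## 3 The PAC Learning Framework

We use the model of (Valiant, 1984) with membership queries (Angluin, 1988). The learner draws *examples* $x\in\{0,1\}^n$ independently from an unknown distribution $P$. It may also query the value of the target $F$ on any input. The *error* of a function $G$ is the probability under $P$ that $G(x)\ne F(x)$.

**Definition 2** *An algorithm* PAC-learns *the functions obeying $T$ if, for every such target, every $P$ and all $\epsilon,\delta\in(0,1)$, it runs in time polynomial in $n$, $\frac1\epsilon$ and $\frac1\delta$, and with probability at least $1-\delta$ outputs a function that obeys $T$ and has error at most $\epsilon$.*

A function is *consistent* with $F$ on a set $S$ if it agrees with $F$ at every point of $S$.

## 4 The Learning Algorithm

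The procedure Collapse in Table 1 receives a tree $T$, a membership oracle for a function $F$ obeying $T$, and a set $S$ of examples. The symbol $\oplus$ denotes exclusive or.

```
Procedure Collapse(T, F, S)

1. If T has at most 2k leaves, query every input and
   return the truth table of F.

2. Let v be the first node in postorder whose subtree
   has at least 3 leaves.

3. If some (a,c) in S has F(a,c) ≠ F(z,c)
     Then tabulate g(u) := F(u,c) ⊕ F(z,c) for all u;
     Else let g be the constant 0, and let a := z.

4. Define the oracle F'(0,y) := F(z,y), F'(1,y) := F(a,y).
   G' := Collapse(T/v, F', {(g(u),y) | (u,y) in S}).

5. Return G(u,y) := G'(g(u),y).
```

Table 1: Learning by Collapsing Subtrees

In step 2, the subtree of each child of $v$ has at most two leaves. So $T_v$ has between $3$ and $2k$ leaves, $v$ is not the root, and $T/v$ is a determination tree with at most $n-2$ leaves.

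For example, let $F=(B_1\wedge B_2\wedge B_3)\vee(B_4\wedge B_5\wedge B_6)$, computed by two-input gates. Then $v$ is the top of the first conjunction. If $S=\{011111\}$, the test in step 3 fails and the output is $B_4\wedge B_5\wedge B_6$. If $S$ also contains $111000$, the test succeeds and the output is $F$.

**Theorem 3** *Let $F$ obey a tree $T$ with $n$ leaves. For every $S$, Collapse$(T,F,S)$ returns a function that obeys $T$ and is consistent with $F$ on $S$. As $S$ varies, with $T$ and $F$ fixed, it returns at most $2^{n/2}$ different functions.*

**Proof:** We use induction on $n$. If $n\le 2k$, the output is always $F$. Otherwise $v$ depends only on $T$, so we can fix $f$ and $H$ as in (2), with $f(z)=0$, independently of $S$.

*Suppose the test in step 3 succeeds.* Then $H(f(a),c)\neq H(0,c)$. This forces $f(a)=1$, and $H(b,c)\oplus H(0,c)=b$ for both bits $b$. Hence

$$g=f,\qquad F'=H.$$

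*Suppose the test fails.* Then

$$g=0,\qquad F'(b,y)=H(0,y).$$

This $F'$ also obeys $T/v$, since the gate of $H$ above $v$ can be made to treat its input $b$ as $0$.

In both cases $g$ obeys $T_v$, $F'$ obeys $T/v$, and

$$F'(g(u),y)=F(u,y)\quad\text{for all }(u,y)\in S. \tag{3}$$

Indeed, (3) follows from (2) in the first case, and it restates the failure of the test in the second. By induction, $G'$ obeys $T/v$ and agrees with $F'$ at these points $(g(u),y)$. So $G$ obeys $T$ by (2), and is consistent with $F$ on $S$ by (3).

Finally, whatever $S$ is, $(g,F')$ is one of the two pairs displayed above. By induction, each pair leads to at most $2^{(n-2)/2}$ functions $G'$. Hence there are at most $2\cdot2^{(n-2)/2}=2^{n/2}$ functions $G$. •

**Theorem 4** *For every determination tree $T$ with $n$ leaves, Collapse PAC-learns the functions obeying $T$ from membership queries and $m\ge\frac1\epsilon(\frac n2\ln2+\ln\frac1\delta)$ random examples. It makes at most $\frac n2(2m+4^k)$ queries.*

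**Proof:** Fix $F$ and $P$. A fixed function with error above $\epsilon$ is consistent with $F$ on $m$ independent examples with probability at most $(1-\epsilon)^m\le e^{-\epsilon m}$. By Theorem 3, the output is consistent and lies in a set of at most $2^{n/2}$ functions that does not depend on the sample. So its error exceeds $\epsilon$ with probability at most $2^{n/2}e^{-\epsilon m}\le\delta$.

There are at most $n/2$ calls, and each makes at most $2m+2^{2k}$ queries of its own. A query at any depth becomes one query to the target after at most $n/2$ substitutions from step 4. The time is therefore polynomial in $n$ and $m$, and $m$ can be taken to be the least integer satisfying (1). •

The output is a formula made of truth tables with at most $2k$ inputs each. If the individual gates are wanted, each table can be split along its piece of $T$ by a search of constant size.

## 5 Counterexamples for Learn-Tree

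Learn-Tree seeks, for each node below the root, a *distinguishing assignment*: an input whose label changes when that node's leaves are zeroed. When none is found, it declares the node *dead* and replaces it by the constant $0$. The candidates set each of the node's leaves either to $0$ or to its value in an example. So a node whose leaves are $0$ in every example is always treated as dead.

The original proof counts the outputs by subsets of the set $L$ of parents of leaves, and asserts that $|L|\le n/2$. However, a single leaf can be declared dead. Also, $|L|=n-1$ in a binary tree whose internal nodes form a path. Each point leads to a counterexample.

**Theorem 5** *Learn-Tree, as given in Table 1 of (Tadepalli, 1993), can have error above $\epsilon$ with probability above $\delta$ when its sample size satisfies (1).*

**Proof:** Let $T$ be a root with three leaves, and let $F$ be their OR. Take $\epsilon=0.001$, $\delta=0.1$ and $m=3343$, which satisfies (1). Give each of $100$, $010$ and $001$ probability $p=0.001001$, and give the remaining probability to $000$.

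If one of the three unit vectors is absent from the sample, its leaf is declared dead. The output is then wrong on that vector, so its error is at least $p>\epsilon$. Put $q=(1-p)^m=0.03515\ldots$. By inclusion and exclusion, some unit vector is absent with probability at least

$$3(1-p)^m-3(1-2p)^m\ \ge\ 3q-3q^2\ >\ 0.101\ >\ \delta.\quad\bullet$$

Exempting the leaves from being declared dead does not restore the bound. Let $F$ be the OR of $n=3r$ inputs, on a binary tree that joins $r$ subtrees of shape $(B,(B',B''))$. Give probability $p=(\epsilon+\epsilon^2)/r$ to the unit vector of each $B$ and each $B'$, and give the rest to the zero vector.

Consider the $r$-element sets of these unit vectors that take from each subtree either nothing, or $B'$ alone, or both $B$ and $B'$. Their number is the central and largest coefficient of $(1+x+x^2)^r$, which is at least $3^r/(2r+1)$. If the absent unit vectors form such a set, the parents of the corresponding leaves are all dead, and the error is at least $rp>\epsilon$.

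Now put $q=0.01$ and $\delta=(q\sqrt8)^r$, take the least $m$ satisfying (1), and let $\epsilon\to0$. Any $j$ given unit vectors are all absent with probability $(1-jp)^m\to q^j$, so the absences are independent in the limit. The limiting failure probability is therefore at least

$$\frac{3^r}{2r+1}\,q^r(1-q)^r=\frac{\delta}{2r+1}\left(\frac{2.97}{\sqrt8}\right)^r,$$

which exceeds $\delta$ for large $r$.

## 6 Discussion and Related Work

The closest work is (Tadepalli, 1993), and we take three ideas from it. These are the use of zero as a default, the exposure of a hidden attribute by an input whose label changes under zeroing, and the counting of only those hypotheses that can arise for a fixed target. The union bound in Theorem 4 is the Occam argument of (Blumer et al., 1987).

The simplification comes from rewriting the target and the sample after every step. Learn-Tree faces several hidden children at once. It therefore enumerates the ways of zeroing subsets of them, passes distinguishing assignments down the tree, and builds partial truth tables. Its consistency proof must then show that all the dead nodes can be zeroed together, which it does by choosing a deepest offending node and following a chain of equalities. Collapse decides about one subtree at a time, and each test is made on a problem that already incorporates the earlier decisions. Equation (3) is then all that consistency requires, and no sets of dead nodes have to be counted.

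The original proof bounds the number of queries by $(n-1)2^k(1+m)$. Our bound has no factor $2^k$ on the term $nm$, but it pays $4^k$ in place of $2^k$ for each table. Collapse stays within the original bound whenever $m\ge2^k$.

Tadepalli and Russell (1998) extend the problem to other learnable classes of gates. We have consulted only their abstract, and do not know whether they note the difficulty in Section 5. Read-once formulas can be identified from membership and equivalence queries even when the tree is unknown, both over AND, OR and NOT (Angluin et al., 1993) and over all gates of constant fan-in (Bshouty et al., 1992). Those algorithms have the additional task of recovering the tree. For a known tree, Capelli et al. (2026, Proposition 10) learn the more general tree decision diagrams by adapting Angluin's $L^*$ algorithm, with its closure and consistency checks. The routes through equivalence queries need a further conversion to the PAC model, and the standard conversion does not give (1).

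The collapsing step also has precedents. Equation (2) is a simple disjoint decomposition in the sense of Ashenhurst (1959), and replacing a known subformula by a new variable is a familiar device for read-once formulas. Nouy (2017) approximates real functions in tree tensor formats from the leaves to the root, evaluating chosen values of a subtree's variables against random values of the others. Collapse can be seen as a boolean relative of that scheme. What we add is the observation that a collapse preserves the sample's labels and has only two outcomes, and the choice of subtree that turns this into (1).

## 7 Conclusions and Future Work

Learnability with a tree-structured bias, at the sample size (1), follows from one induction with two cases. The proof also explains the constant $\frac12$. For an integer $t\ge1$, replace $2k$ by $tk$ and $3$ by $t+1$ in steps 1 and 2. Each collapse then removes at least $t$ leaves, and the same proof gives (1) with $n/t$ in place of $n/2$, using tables of size at most $2^{tk}$. Taking $t=\lceil\log_2n\rceil$ keeps the time polynomial and needs only $O\big(\frac1\epsilon(\frac n{\log n}+\log\frac1\delta)\big)$ random examples. We do not know whether a polynomial-time learner can improve this dependence on $n$.
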